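# Local Variable Selection and Oracle Estimation in Spatially Varying Coefficient Regression Models with Bounded Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

## 0.1. Model

Let $(S_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(S,X,Y)$. The location $S\in\mathbb R^d$ has distribution $\mu$ with density $f$, the covariate vector $X$ has coordinates $1,x_1,\dots,x_p$, and

$$Y=X'\beta(S)+\varepsilon. \tag{1}$$

The dimensions $d$ and $p$ are fixed. Local variable selection is the recovery of $A(s)=\{0\}\cup\{j\ge1:\beta_j(s)\ne0\}$. We assume the following throughout.

- **(C1)** $\beta$ is Borel measurable and $\sup|\beta|\le M$ for some unknown $M<\infty$.
- **(C2)** $E|X|^4<\infty$, and $\Psi(s)=E(XX'\mid S=s)$ is positive definite for $\mu$-almost every $s$.
- **(C3)** $\varepsilon$ is independent of $(S,X)$, with mean zero, variance $\sigma^2>0$ and $E\varepsilon^8<\infty$.

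For normal errors and $d=2$, Brooks (n.d.) states an oracle property for a locally linear adaptive group lasso. Brooks, Zhu and Lu (2014) develop this result for twice continuously differentiable coefficients, and Kong, Bondell and Wu (2015) obtain an oracle property for penalized local polynomials. Among recent methods, Thakur, Zhao and Bandyopadhyay (2026) use a local Taylor expansion for count data. Huang, Peng, Sang and Lu (2026) allow many covariates and jumps, but require finitely many constant pieces with regular boundaries.

All of these results use regularity of the coefficients to control local averages near the zero set. Under (C1) there is no such control. Even a continuous coefficient can vanish on a nowhere dense set of positive measure, on which its local averages tend to zero arbitrarily slowly. Our remedy is that any such local average also inflates the local residual variance, so the excess variance can serve as the selection threshold.

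Write $\rho_n=\log\log n/\log n$. Under (C1)–(C3) we prove three results.

1. **No smoothness is needed.** With normal errors of unknown variance, a single estimator almost surely selects $A(s)$ and equals the oracle estimator for all large $n$, at almost every $s$ (Theorems 1.2 and 1.3).
2. **The price has order $\sqrt{\rho_n}$.** On Lipschitz surfaces this estimator detects coefficients of any prescribed order larger than $\sqrt{\rho_n}$. For some designs, including a binary covariate independent of location, every procedure that detects a smaller order fails on a continuous surface (Theorems 1.2 and 1.4).
3. **Normality can be dropped exactly under a geometric condition.** Let $X$ be independent of $S$ and let the error law be unknown. Covariate $j$ can be selected consistently for all $\beta$ if and only if no positive semidefinite $\Gamma$ with $\Gamma_{jj}>0$ makes $X'\Gamma X=1$ almost surely (Theorem 1.5).

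For the designs in item 2, the adaptive group lasso itself fails on a continuous surface with normal errors (Corollary 1.6). The results are asymptotic, and the tuning below is not designed for small samples.

Several tools come from elsewhere. The rate $\rho_n$ for estimating a normal variance with bounded means is due to Kotekal (2024), and our variance estimator is in the spirit of Lindsay (1989). Regressing squared residuals on quadratic terms goes back to Hildreth and Houck (1968). Hermann and Holzmann (2021) showed how three support points per covariate identify the covariance of random coefficients. Our lower bounds use successive perturbations, as in Devroye and Lugosi (2002), and moment matching, as in Wu and Yang (2020) and Shen, Gao, Witten and Han (2020).

## 0.2. Estimation

Choose $a_n\to0$ with $a_n^2/\rho_n\to\infty$, and put

$$\Lambda=(a_n^2/\rho_n)^{1/4},\qquad k=\lfloor 1/(20\rho_n)\rfloor,\qquad r=n^{-1/(4d)}.$$

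Let $Z$ denote a standard normal variable, and let $H_l(y;v)=E(y+\mathrm i\sqrt v Z)^l$ be the Hermite polynomial with variance parameter $v$. With $I_i=1\{|X_i|^2\le\Lambda\}$, define

$$\hat m(v)=\frac1n\sum_{i=1}^nI_iH_{2k}(Y_i;v),\qquad \hat\sigma^2=\min\{v\ge0:\hat m(v)\le\Lambda^{2k}\}, \tag{2}$$

taking $\hat\sigma^2=0$ if the set is empty.

At a location $s$, let $D_r$ be the ball of radius $r$ about $s$, and write

$$\langle g\rangle=(nr^d)^{-1}\sum_{i=1}^n g(X_i,Y_i)1\{S_i\in D_r\}.$$

The pilot estimate and the excess residual variance are

$$\tilde b=\arg\min_b\big\langle |X|^{-2}(Y-X'b)^2\big\rangle,\qquad V=\Big|\big\langle |X|^{-2}\{(Y-X'\tilde b)^2-\hat\sigma^2\}\big\rangle\Big|. \tag{3}$$

Singular least squares problems are resolved by the minimum norm solution. The selected set $\hat A(s)$ consists of the intercept and those $j\ge1$ for which

$$\tilde b_j^2>\min(\Lambda V,\sqrt V)+a_n^2/4. \tag{4}$$

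The final fit is locally linear. Let $K\ge0$ be a bounded, radially symmetric kernel with compact support. Put $\kappa_0=\int K>0$, $\kappa_2=\int u_1^2K$ and $\nu_0=\int K^2$. Let $h\to0$ with $nh^d\to\infty$, and set $u_i=(S_i-s)/h$, $w_i=h^{-d}K(u_i)$ and $z_i=(1,u_i')'\otimes X_i$. We minimize

$$Q(\zeta)=\frac12\sum_{i=1}^nw_i(Y_i-z_i'\zeta)^2+n\sum_{j=1}^p\lambda_j\|\zeta_{(j)}\|, \tag{5}$$

where $\zeta_{(j)}$ contains the level and the slopes of covariate $j$. We take $\lambda_j=0$ for $j\in\hat A(s)$. Otherwise we take $\lambda_j=\infty$, which forces $\zeta_{(j)}=0$. The fitted levels form $\hat\beta(s)$. The oracle estimator $\hat\beta^o(s)$ is defined in the same way with $A(s)$ in place of $\hat A(s)$.

# 1. Asymptotics

Let $F(t)=f(t)E(XX'/|X|^2\mid S=t)$. Call $s$ *regular* if the following two conditions hold.

- **(R1)** $f(s)>0$, $\Psi(s)$ is positive definite, and $s$ is a Lebesgue point of $\beta$, $f$, $F$, $f\Psi$ and $fE(|X|^4\mid S=\cdot)$.
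- **(R2)** For each $j\notin A(s)$ there is an $\alpha>0$ with $\liminf_{r\to0}r^{-d}\operatorname{vol}\{t\in D_r:|\beta_j(t)|\le r^\alpha\}>0$.

By the Lebesgue differentiation and density theorems, **$\mu$-almost every point is regular**. A point is also regular if $f$ and the conditional moments are continuous there, $f$ and $\Psi$ are positive, and $\beta$ is Hölder continuous there with any exponent.

At a point satisfying (R1), $F(s)$ is positive definite. Moreover, since $\beta$ is bounded, each function $g$ listed in (R1) satisfies

$$r^{-d}\int_{D_r}|g(t)|\,|\beta(t)-\beta(s)|\,dt\to0. \tag{6}$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 1.1. Consistency

Define

$$R(b)=r^{-d}\int_{D_r}\{\beta(t)-b\}'F(t)\{\beta(t)-b\}\,dt,$$

and let $b_r$ be its minimizer.

**Theorem 1.1.** *Assume (C1)–(C3) and let $s$ satisfy (R1). Almost surely, $\tilde b=b_r+O(n^{-1/16})$ and $\tilde b\to\beta(s)$. If the errors are normal, then almost surely*

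$$\hat\sigma^2-\sigma^2=O(a_n^2/\Lambda^2),\qquad V=R(\tilde b)+O(a_n^2/\Lambda^2),\qquad V\to0.$$

*Proof.* We treat the pilot, the variance estimate and the excess variance in turn.

*The pilot.* Suppose $|g(X,Y)|\le C(1+\varepsilon^2)$. Since $\mu(D_r)=O(r^d)$, the fourth central moment of $\langle g\rangle$ is $O\{(nr^d)^{-2}\}=O(n^{-3/2})$. Markov's inequality and the Borel–Cantelli lemma give

$$\langle g\rangle-E\langle g\rangle=O(n^{-1/16})\quad\text{a.s.} \tag{7}$$

Because $|X|\ge1$ and $|Y|/|X|\le M+|\varepsilon|$, this applies to $|X|^{-2}$ and to the entries of $XX'/|X|^2$, $XY/|X|^2$ and $Y^2/|X|^2$.

The expected normal equations for $\tilde b$ are $r^{-d}\int_{D_r}F(t)\{\beta(t)-b\}\,dt=0$. Their matrix converges to a positive multiple of $F(s)$. Hence $\tilde b=b_r+O(n^{-1/16})$, and $b_r\to\beta(s)$ by (6).

*The variance estimate.* The generating function of the $H_l$ is $e^{ty-vt^2/2}$. For normal errors and $0\le v\le\sigma^2$, it follows that

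$$m(v):=E\hat m(v)=E\Big[I\big\{X'\beta(S)+\sqrt{\sigma^2-v}\,Z\big\}^{2k}\Big].$$

Expand the power and keep only the term in $Z^{2k}$; the other terms have nonnegative expectation. Since $EZ^{2k}\ge k!\ge(k/e)^k$,

$$m(v)\ge P(I=1)(\sigma^2-v)^k(k/e)^k,\qquad m(\sigma^2)\le(M^2\Lambda)^k. \tag{8}$$

We have $\Lambda\le Ck^{1/4}$ and $k\log k\le(\log n)/20$. So for $l\le2k$,

$$E(IY^{4l})\le(Ck)^{4k}\le n^{1/5+o(1)}.$$

By the fourth moment inequality, the probability that any of the sample means of $IY^l$, $l\le 2k$, deviates from its expectation by more than $n^{-1/8}$ is at most $n^{-13/10+o(1)}$. This is summable.

For $v\le\sigma^2$, the absolute values of the coefficients of $H_{2k}(\cdot\,;v)$ sum to at most $(Ck)^k\le n^{1/20+o(1)}$. Therefore $\sup_{0\le v\le\sigma^2}|\hat m(v)-m(v)|\to0$ almost surely.

Since $\Lambda\to\infty$, the second bound in (8) now shows that eventually $\hat m(\sigma^2)\le\Lambda^{2k}$. Thus $\hat\sigma^2\le\sigma^2$ and $m(\hat\sigma^2)\le2\Lambda^{2k}$. Eventually $P(I=1)\ge1/2$, so the first bound in (8) gives

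$$0\le\sigma^2-\hat\sigma^2\le4e\Lambda^2/k=O(\Lambda^2\rho_n)=O(a_n^2/\Lambda^2).$$

*The excess variance.* For fixed $b$,

$$E\big\langle|X|^{-2}\{(Y-X'b)^2-\sigma^2\}\big\rangle=R(b).$$

The quantity averaged is quadratic in $b$, so (7) holds for it uniformly over bounded $b$. Together with the bound on $\hat\sigma^2$, this gives $V=R(\tilde b)+O(a_n^2/\Lambda^2)$. Finally $R(\tilde b)\to0$, by (6) and $\tilde b\to\beta(s)$. $\square$

For normal errors, the $O(\cdot)$ bounds remain valid when $\beta$ and $\sigma$ vary with $n$ and stay uniformly bounded. They use only these bounds and the Lebesgue point conditions on the design.

## 1.2. Selection

A *selector* for covariate $j$ is a sequence of functions $\psi_n(s)\in\{0,1\}$, jointly measurable in $s$ and the data. It has *resolution* $a_n$ if, for every $L<\infty$,

$$\sup E\,\mu\{s:|\beta_j(s)|\ge a_n,\ \psi_n(s)=0\}\to0.$$

The supremum is over all $\beta$ with supremum norm and Lipschitz constant at most $L$, and over normal errors with variance at most $L$. The law of $(S,X)$ is held fixed.

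**Theorem 1.2.** *Assume (C1)–(C3) with normal errors.*

*(a) At every regular $s$, almost surely $\hat A(s)=A(s)$ for all large $n$. In particular, $\mu\{s:\hat A(s)\ne A(s)\}\to0$ almost surely.*

*(b) For each $j\ge1$, the selector $1\{j\in\hat A(s)\}$ has resolution $a_n$.*

*Proof.* The main point is that a spurious value of $\tilde b_j$ leaves a comparable trace in $V$.

*Relevant covariates.* If $\beta_j(s)\ne0$, the left side of (4) has a positive limit. The right side is at most $\sqrt V+a_n^2/4\to0$, so $j$ is eventually selected.

*Irrelevant covariates.* Let $\beta_j(s)=0$, and consider

$$E_r=\{t\in D_r:|\beta_j(t)|\le r^\alpha,\ f(t)\ge f(s)/2,\ F(t)\succeq F(s)/2\}.$$

By (R1), the last two conditions fail on a subset of $D_r$ of volume $o(r^d)$. By (R2), therefore, $\operatorname{vol}(E_r)\ge cr^d$ for small $r$.

On $E_r$ we have $\{\beta_j(t)-b_j\}^2\ge b_j^2/2-r^{2\alpha}$. Restricting the integral in $R$ to $E_r$ gives $R(b)\ge c(b_j^2/2-r^{2\alpha})$ for every $b$. Since $r^{2\alpha}=o(a_n^2)$, Theorem 1.1 yields

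$$\tilde b_j^2\le CV+o(a_n^2). \tag{9}$$

Because $\Lambda\to\infty$ and $V\to0$, eventually $CV\le\min(\Lambda V,\sqrt V)$. Thus (4) eventually fails. The last assertion of (a) follows from Fubini's theorem and dominated convergence.

*Resolution.* Take any sequence of models in the class indexed by $L$. At almost every $s$ we have $\tilde b-\beta(s)=O(r+n^{-1/16})=o(a_n)$ and $R(\tilde b)=O(r^2+n^{-1/8})$.

Hence $V=O(a_n^2/\Lambda^2)$, and the right side of (4) is $a_n^2/4+O(a_n^2/\Lambda)$. So (4) eventually holds whenever $|\beta_j(s)|\ge a_n$. Apply dominated convergence along a sequence of models that nearly attains the supremum. $\square$

Normality entered part (a) only through $\hat\sigma^2$. If $\sigma^2$ is known and is used in (3), part (a) holds for every error law satisfying (C3).

## 1.3. Oracle property

Write $A=A(s)$, and let

$$d_n=E\{\hat\beta^o_A(s)\mid(S_i,X_i)_{i\le n}\}-\beta_A(s)$$

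be the conditional bias of the oracle.

**Theorem 1.3.** *Assume (C1)–(C3) with normal errors, and let $s$ be regular. Almost surely $\hat\beta(s)=\hat\beta^o(s)$ for all large $n$. Moreover, $d_n\to0$ in probability and*

$$\sqrt{nh^df(s)}\,\{\hat\beta_A(s)-\beta_A(s)-d_n\}\xrightarrow{d}N\big(0,\ \sigma^2\nu_0\kappa_0^{-2}\Psi_{AA}(s)^{-1}\big). \tag{10}$$

*If in addition $\beta$ has a second-order Taylor expansion at $s$, and $\beta_j(t)=o(|t-s|^2)$ for $j\notin A$, then*

$$d_n=\frac{\kappa_2h^2}{2\kappa_0}\sum_{l=1}^d\partial_l^2\beta_A(s)+o_p(h^2). \tag{11}$$

*Proof.* Equality with the oracle follows from Theorem 1.2. It remains to study the oracle, for which normality is not needed.

Let $z_{iA}=(1,u_i')'\otimes X_{iA}$, $\Omega_n=n^{-1}\sum w_iz_{iA}z_{iA}'$ and $\zeta^*=(\beta_A(s)',0')'$. Since $z_{iA}'\zeta^*=X_i'\beta(s)$, whenever $\Omega_n$ is invertible we have

$$\hat\zeta^o-\zeta^*=\Omega_n^{-1}\Big[\frac1n\sum_iw_iz_{iA}X_i'\{\beta(S_i)-\beta(s)\}+\frac1n\sum_iw_iz_{iA}\varepsilon_i\Big]. \tag{12}$$

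*The matrix.* By (R1), the entries of $\Omega_n$ have variance $O\{(nh^d)^{-1}\}$. Their means converge, and

$$\Omega_n\xrightarrow{p}f(s)\operatorname{diag}(\kappa_0,\kappa_2I_d)\otimes\Psi_{AA}(s).$$

*First term.* The expected norm of the first sum in (12) tends to zero, by (6) with $g=f\Psi$. Its contribution to the fitted levels is $d_n$, so $d_n\to0$ in probability.

*Second term.* Multiply the second sum by $\sqrt{nh^d}$. Its summands are independent and centered, and their fourth moments total $O\{(nh^d)^{-1}\}$. The covariance of its first block tends to $\sigma^2\nu_0f(s)\Psi_{AA}(s)$. The limit of $\Omega_n$ is block diagonal, so Lyapunov's theorem gives (10).

*The bias.* Under the additional assumptions, the linear part of $\beta_A$ is reproduced exactly and does not affect the fitted levels. The Taylor remainder and the omitted coefficients contribute $o_p(h^2)$.

By the calculation used for $\Omega_n$, the quadratic part contributes

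$$\tfrac12h^2\kappa_2f(s)\Psi_{AA}(s)\sum_l\partial_l^2\beta_A(s)+o_p(h^2)$$

to the first block of the first sum, and $O_p(h^2)$ to the other blocks. Multiplying by $\Omega_n^{-1}$ proves (11). $\square$

For $d=2$ and $h\asymp n^{-1/6}$, (10) and (11) are the limit law in Theorem 1.3 of Brooks (n.d.). The condition on the omitted coefficients prevents omitted-variable bias in the oracle itself. For twice continuously differentiable $\beta$ it holds almost everywhere, because the Taylor polynomial of $\beta_j$ vanishes at density points of $\{\beta_j=0\}$.

## 1.4. Detection limit

In the rest of the paper, $X$ is independent of $S$. Let $e_0,\dots,e_p$ be the coordinate vectors. Call covariate $j\ge1$ *masked* if there is a matrix $\Gamma$ with

$$\Gamma\succeq0,\qquad\Gamma_{jj}>0,\qquad X'\Gamma X=1\ \text{ a.s.} \tag{13}$$

A two-valued covariate is masked, because its squared distance from the midpoint of its values is constant. Both members of a sine–cosine pair are masked. Covariate $j$ is not masked if the support of $X$ contains three points that differ only in coordinate $j$, or if $(x_1,\dots,x_p)$ has a density.

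Say that a selector *fails on continuous surfaces* if, for every $\eta\in(0,1)$, there is a bounded continuous $\beta$ such that, with $N(0,1)$ errors,

$$\limsup_n E\,\mu\{s:\beta_j(s)=0,\ \psi_n(s)=1\}\ge1-\eta. \tag{14}$$

**Theorem 1.4.** *Let $X$ be independent of $S$ and satisfy (C2), and let covariate $j$ be masked. If $\liminf a_n^2/\rho_n=0$, then every selector with resolution $a_n$ fails on continuous surfaces.*

With Theorem 1.2, this identifies $\sqrt{\rho_n}$ as the critical order. We do not decide the case $a_n\asymp\sqrt{\rho_n}$.

The proof needs two lemmas. The first constructs a random coefficient whose $j$th entry is usually zero, but which acts on the data like a constant nonzero coefficient plus noise.

**Lemma 1.** *Let $j$ be masked and $\delta\in(0,1)$.*

*(i) There are a number $\theta\ne0$, a bounded random vector $B$ with $P(B_j\ne0)\le\delta$, and a bounded centered variable $U$, such that $x'B-\theta x_j$ has the law of $U$ for almost every value $x$ of $X$.*

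*(ii) There are $\theta\ne0$ and $C\ge1$ with the following property. For each integer $k\ge1$ there is a random vector $B$ with $|B|\le C\sqrt k$ and $P(B_j\ne0)\le\delta$. For almost every value $x$ of $X$, the variable $x'B-\theta x_j$ is bounded by $C\sqrt k$ and has the first $k$ moments of $N(0,1)$.*

*Proof.* Put $q=p+1$, $J=\Gamma^{1/2}$ and $\ell=Je_j\ne0$. By (13), $y=Jx$ is a unit vector for almost every $x$.

Suppose that $\varphi$ and $\varphi_1$ are rotation invariant densities on $\mathbb R^q$, that $\varphi_2$ is a density, and that

$$\varphi=(1-\delta)\varphi_1(\cdot-\ell_0)+\delta\varphi_2 \tag{15}$$

for a nonzero multiple $\ell_0$ of $\ell$. Let $W\sim\varphi$, $W^{(1)}\sim\varphi_1$ and $W^{(2)}\sim\varphi_2$. Put $\theta=-\ell'\ell_0\ne0$ and

$$B=\begin{cases}\theta e_j+J\ell_0+W^{(1)}_1e_0&\text{with probability }1-\delta,\\ \theta e_j+JW^{(2)}&\text{with probability }\delta,\end{cases} \tag{16}$$

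where $W^{(1)}_1$ is the first coordinate of $W^{(1)}$.

In the first case $B_j=0$. Also $x'B-\theta x_j=y'\ell_0+W^{(1)}_1$, which by rotation invariance has the law of $y'(\ell_0+W^{(1)})$. In the second case $x'B-\theta x_j=y'W^{(2)}$. By (15), the mixture has the law of $y'W$, which is the law of $W_1$ for every unit vector $y$.

*Part (i).* Take $\varphi$ uniform on the unit ball and $\varphi_1$ uniform on the ball of radius $1-|\ell_0|$, where $(1-|\ell_0|)^q=1-\delta$. Then (15) holds, and $U=W_1$.

*Part (ii).* Let $\varphi$ and $\varphi_1$ be the $N(0,I_q)$ and $N(0,vI_q)$ densities, with $v<1$. Then

$$\sup\frac{\varphi_1(\cdot-\ell_0)}{\varphi}=v^{-q/2}\exp\Big\{\frac{|\ell_0|^2}{2(1-v)}\Big\}.$$

Choose $v$ near one, and then $\ell_0$ small, so that this is at most $(1-\delta/2)/(1-\delta)$. Then (15) holds with $\varphi/2\le\varphi_2\le\varphi/\delta$.

We claim that any density $g$ with $\varphi/2\le g\le\varphi/\delta$ shares its moments of order at most $k$ with a probability measure on the ball of radius $R_k=C\sqrt k$. Suppose not. Separating the moment vector of $g$ from the compact convex set of moment vectors on the ball gives a polynomial $P$ of degree at most $k$, nonnegative on the ball, with $\int Pg<0$.

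Gaussian hypercontractivity states that $\|P\|_4\le3^{k/2}\|P\|_2$, with norms taken under $\varphi$ (Janson, 1997, Theorem 5.10). By Hölder's inequality, $\|P\|_2\le3^k\|P\|_1$. Also $\int_{|z|>R_k}\varphi\le2^{q/2}e^{-R_k^2/4}$. Hence, by the Cauchy–Schwarz inequality,

$$\tfrac12\|P\|_1\le\int|P|g<2\int_{|z|>R_k}|P|g\le\frac2\delta\,3^k2^{q/4}e^{-R_k^2/8}\|P\|_1.$$

This is impossible when $C=C(q,\delta)$ is large, which proves the claim.

Apply the claim to $W^{(2)}$ and to $W^{(1)}/\sqrt v$, and use the resulting bounded vectors in (16). The first $k$ moments of $x'B-\theta x_j$ are unchanged. Enlarging $C$ gives the stated bounds. $\square$

The second lemma converts random coefficients into one fixed continuous surface.

**Lemma 2.** *Suppose a selector has the following property. For every $\beta^0\in C_c^\infty$ and $\delta\in(0,1)$ there are arbitrarily large $n$ for which some random vector $B$ satisfies $|B|\le\delta$, $P(B_j\ne0)\le\delta$ and*

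$$E\,\mu\{s:\beta^0_j(s)=0,\ \psi_n(s)=0\}\le\delta. \tag{17}$$

*Here the expectation is taken in the model*

$$Y_i=X_i'\{\beta^0(S_i)+B^{(i)}\}+Z_i, \tag{18}$$

*where the $B^{(i)}$ and $Z_i$ are independent copies of $B$ and $Z$, independent of the design. Then the selector fails on continuous surfaces.*

*Proof.* We add small perturbations one at a time, each on a grid too fine for the current sample to resolve.

*One step.* Start from $\beta^0=0$ and $n_0=1$. Given $\beta^{m-1}\in C_c^\infty$ and $n_{m-1}$, apply the hypothesis to $\beta^{m-1}$ with $\delta_m=\eta2^{-m}/(3n_{m-1})$. This gives $n_m>n_{m-1}$ and $B$. Put

$$L_m=\mu\{s:\beta_j^{m-1}(s)=0,\ \psi_{n_m}(s)=0\}.$$

Since $\mu$ has a density, there is a grid of cubes so fine that the $n_m$ locations fall in distinct cubes with probability at least $1-\delta_m$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the interiors of finitely many cubes, with $n_m\mu\{\chi\ne1\}\le\delta_m$. Attach an independent copy of $B$ to each cube. Let $\xi(s)$ be $\chi(s)$ times the copy attached to the cube containing $s$.

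Consider the model with coefficient $\beta^{m-1}+\xi$ and $N(0,1)$ errors, averaged over $\xi$. When the locations lie in distinct cubes and in $\{\chi=1\}$, the conditional law of the responses is that of (18). So the average of $EL_m$ over $\xi$ is at most $3\delta_m$. The average of $\mu\{\xi_j\ne0\}$ is at most $\delta_m$.

By Markov's inequality there is a realization $\xi^m$ such that, with $\beta^m=\beta^{m-1}+\xi^m$,

$$E_{\beta^m}L_m\le9\delta_m,\qquad\mu\{\xi^m_j\ne0\}\le3\delta_m,\qquad\sup|\xi^m|\le\delta_m.$$

*The limit.* The sum $\beta=\sum_m\xi^m$ is bounded and continuous, and $\sup|\beta-\beta^m|\le2^{-m}/n_m$. The total variation distance between $N(a,1)$ and $N(b,1)$ is at most $|a-b|$. So samples of size $n_m$ under $\beta$ and $\beta^m$ are within total variation distance $2^{-m}E|X|$.

The set $E^*=\bigcap_m\{\xi_j^m=0\}$ has $\mu(E^*)\ge1-\eta$, and $\beta_j$ and all the $\beta_j^m$ vanish on it. Therefore

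$$E_\beta\,\mu\{s\in E^*:\psi_{n_m}(s)=0\}\le9\delta_m+2^{-m}E|X|\to0,$$

which gives (14). $\square$

*Proof of Theorem 1.4.* We verify the hypothesis of Lemma 2. Fix $\beta^0$ and $\delta$. Apply Lemma 1(ii) with $k=\lceil3/\rho_n\rceil$, put $\tau=\delta/(C\sqrt k)$, and use $\tau B$ in (18).

The variable $U_x=\tau(x'B-\theta x_j)$ is bounded by one and has the first $k$ moments of $N(0,\tau^2)$. Relative to $N(0,1)$, the density of $U_x+Z$ is $\sum_lE(U_x^l)H_l(\cdot\,;1)/l!$, and the same expansion holds for $N(0,1+\tau^2)$. The polynomials $H_l(\cdot\,;1)$ are orthogonal with squared norm $l!$.

Since $(EZ^l)^2\le l!$ and $\tau^2\le1/k$, the squared $L^2$ distance between these two relative densities is at most

$$2\sum_{l>k}\Big(\frac1{l!}+\tau^{2l}\Big)\le\frac4{k!}.$$

The total variation distance is thus at most $(k!)^{-1/2}=n^{-3/2+o(1)}$, uniformly in $x$.

Consequently the whole sample from (18) is within total variation distance $o(1)$ of a sample from (1) with coefficient $\beta^0+\tau\theta e_j$ and errors $N(0,1+\tau^2)$. These models lie in one class in the definition of resolution.

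On $\{\beta_j^0=0\}$, their $j$th coefficient has absolute value $|\tau\theta|\ge c\sqrt{\rho_n}$. This exceeds $a_n$ along a subsequence, and so (17) holds for arbitrarily large $n$. $\square$

## 1.5. Unknown error distribution

When nothing beyond (C3) is known about the errors, we replace $V$ by an upper bound on the local variance of $\beta_j$. Put $\bar X=X/|X|$ and

$$\hat T(\Gamma)=\frac{\langle(\bar X'\Gamma\bar X)\bar X\bar X'\rangle}{\langle1\rangle},\qquad \hat N=\frac{\langle|X|^{-2}(Y-X'\tilde b)^2\bar X\bar X'\rangle}{\langle1\rangle},$$

with $0/0=0$. Define

$$V_j=\sup\{\Gamma_{jj}:\Gamma\succeq0,\ \|\hat T(\Gamma)-\hat N\|\le a_n^2\}, \tag{19}$$

with $\sup\emptyset=0$. This is a semidefinite program, and it requires no knowledge of the law of $X$.

**Theorem 1.5.** *Let $X$ be independent of $S$ and satisfy (C2).*

*(a) Suppose $j$ is not masked, and use $V_j$ in place of $V$ in (4). Under (C1) and (C3), at every regular $s$, this rule almost surely classifies covariate $j$ correctly for all large $n$. If no covariate is masked, Theorems 1.2(a) and 1.3 hold for the resulting estimator without normality.*

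*(b) Suppose $j$ is masked. Let a selector satisfy*

$$E\,\mu\{s:\beta_j(s)\ne0,\ \psi_n(s)=0\}\to0$$

*whenever $\beta$ is a constant plus a $C_c^\infty$ function and $\varepsilon=Z+U$, with $U$ bounded, centered and independent of $Z$. Then the selector fails on continuous surfaces.*

*In particular, a selector with $E\,\mu\{\psi_n\ne1\{\beta_j\ne0\}\}\to0$ for all models satisfying (C1) and (C3) exists if and only if $j$ is not masked.*

*Proof.* For (a), the proof of Theorem 1.2 shows that it suffices to establish $V_j\to0$ and, when $\beta_j(s)=0$, inequality (9) with $V_j$ in place of $V$.

*Feasibility.* By independence, $b_r=E\{\beta(S)\mid S\in D_r\}$. Put

$$\Sigma_r=\operatorname{Cov}\{\beta(S)\mid S\in D_r\},\qquad \Gamma_r=\Sigma_r+\sigma^2e_0e_0',\qquad T(\Gamma)=E\{(\bar X'\Gamma\bar X)\bar X\bar X'\}.$$

Then $E\{(Y-X'b_r)^2\mid X,\,S\in D_r\}=X'\Gamma_rX$. By (7) and the first part of Theorem 1.1,

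$$\|\hat T-T\|=O(n^{-1/16}),\qquad\hat N=T(\Gamma_r)+O(n^{-1/16}).$$

So $\Gamma_r$ is eventually feasible in (19), and $V_j\ge(\Sigma_r)_{jj}$.

If $\beta_j(s)=0$, integration over the set $E_r$ of Theorem 1.2 gives $(\Sigma_r)_{jj}\ge c(b_{r,j}^2/2-r^{2\alpha})$. Since $\tilde b-b_r=O(n^{-1/16})$, this proves (9).

*Convergence.* For $\Gamma\succeq0$ and large $n$,

$$\operatorname{tr}\hat T(\Gamma)=\operatorname{tr}\big(\Gamma\langle\bar X\bar X'\rangle\big)/\langle1\rangle\ge c\operatorname{tr}\Gamma.$$

The feasible sets are therefore eventually uniformly bounded. By (6), $\Sigma_r\to0$, so every limit point $\Gamma$ of feasible matrices satisfies $T(\Gamma-\sigma^2e_0e_0')=0$.

Taking the trace inner product with $\Gamma-\sigma^2e_0e_0'$ gives

$$E\{\bar X'(\Gamma-\sigma^2e_0e_0')\bar X\}^2=0.$$

Thus $X'\Gamma X=\sigma^2$ almost surely. Since $j$ is not masked, $\Gamma_{jj}=0$. Hence $V_j\to0$. The analysis of the oracle in Theorem 1.3 did not use normality, so (a) follows.

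*Part (b).* Take $(B,\theta,U)$ from Lemma 1(i), and rescale all three so that $|B|\le\delta$. Model (18) is then exactly model (1) with coefficient $\beta^0+\theta e_j$ and error $Z+U$. Its $j$th coefficient is nonzero on $\{\beta_j^0=0\}$. So (17) holds for all large $n$, and Lemma 2 applies. $\square$

Part (b) shows that the usual adaptive weights (Zou, 2006) cannot replace (4), even in the normal model.

**Corollary 1.6.** *Let $X$ be independent of $S$ and satisfy (C2), and let $j$ be masked. In (5), use the weights $\lambda_l=\lambda_n\|\tilde\zeta_{(l)}\|^{-\gamma}$, where $\tilde\zeta$ is the unpenalized fit. For any $\gamma>0$ and any deterministic sequences with $\lambda_n\to0$, $h\to0$ and $nh^d\to\infty$, the selector $1\{\hat\beta_j(s)\ne0\}$ fails on continuous surfaces.*

*Proof.* We check the hypothesis of Theorem 1.5(b). At a regular $s$, the argument for (12), applied with all covariates, gives $\tilde\zeta\to\zeta^*=(\beta(s)',0')'$ in probability. Hence $\lambda_l\to0$ in probability whenever $\beta_l(s)\ne0$. The penalty divided by $n$, evaluated at $\zeta^*$, is therefore $o_p(1)$.

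With $\Omega_n$ formed from all covariates, $Q(\hat\zeta)\le Q(\zeta^*)$ implies

$$(\hat\zeta-\tilde\zeta)'\Omega_n(\hat\zeta-\tilde\zeta)\le(\zeta^*-\tilde\zeta)'\Omega_n(\zeta^*-\tilde\zeta)+o_p(1)=o_p(1).$$

So $\hat\beta(s)\to\beta(s)$ in probability, and dominated convergence verifies the hypothesis. $\square$

The argument is unchanged if the slopes inside the group norms are not scaled by $h$. It therefore covers the deterministic tuning of Brooks (n.d.) and of Brooks, Zhu and Lu (2014).

# 2. References

Brooks, W. (n.d.). Local variable selection and parameter estimation of spatially varying coefficient regression models. Manuscript.

Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Devroye, L. and G. Lugosi (2002). Almost sure classification of densities. *Journal of Nonparametric Statistics 14*, 675–698.

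Hermann, P. and H. Holzmann (2021). Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245.

Hildreth, C. and J. P. Houck (1968). Some estimators for a linear model with random coefficients. *Journal of the American Statistical Association 63*, 584–595.

Huang, K., X. Peng, H. Sang, and L. Lu (2026). Consistent Bayesian local spatial feature selection with application to spatial multimodal omics. arXiv:2605.30658.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Kong, D., H. Bondell, and Y. Wu (2015). Domain selection for the varying coefficient model via local polynomial regression. *Computational Statistics and Data Analysis 83*, 236–250.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems 37*.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics 17*, 722–740.

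Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics 48*, 3589–3618.

Thakur, D., L. Zhao, and S. Bandyopadhyay (2026). Local variable and neighborhood selection for firearm fatality in the Southeast USA. arXiv:2601.19044.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics 48*, 1981–2007.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association 101*, 1418–1429.
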